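\documentclass[preprint,12pt]{elsarticle}
\biboptions{sort&compress}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Vertex Criterion for Small-Signal $\Ls_2$ Stability
of Constrained Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the criterion of Lavaei and
Bridgeman, which bounds the small-signal $\Ls_2$-gain of a control-affine system
with piecewise $\C^2$ data by testing piecewise affine storage and barrier
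functions at finitely many vertices. First, the tested quantities are shown to
dominate the vertex values of a convex function, so no interpolation estimate is
needed. Then, invariance is read off from the time at which the barrier is
largest along a solution, so no invariance theorem is needed. The gain bound is
proved for every small-input solution that starts in the barrier's sublevel set
and is confined to the barrier's domain. Confinement is proved for all interior
initial states when the edge of the domain does not cut off the sublevel set.
The original statement leaves this proviso implicit, and an example shows that
it cannot be omitted. The proof also works with error terms at most half as
large as the original ones.
\end{abstract}

\begin{highlights}
\item A three-line convexity argument replaces the Taylor interpolation bounds
in the proof of the small-signal $\Ls_2$ criterion.
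\item Robust invariance is proved directly for measurable inputs, provided the
sublevel set is not cut off by the edge of the triangulation.
\item The vertex error terms can be halved and the storage margin set to zero.
\end{highlights}

\end{frontmatter}

\section{Introduction}
The $\Ls_2$-gain measures how much a system can amplify the energy of its input,
and it is the quantity through which the Small-Gain Theorem certifies feedback
loops \citep{zames}. For nonlinear systems, it is usually bounded by exhibiting
a storage function \citep{willems} that satisfies a Hamilton-Jacobi (HJ)
inequality \citep{schaft}. When the state is constrained, that inequality is
available only on a bounded set, so small inputs must also be shown to keep the
state there. Polynomial certificates for both tasks are found in
\citep{summers}.

Lavaei and Bridgeman \citep[Thm.~3]{LB} reduced both tasks to finitely many
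inequalities on continuous piecewise affine (CPA) functions. Their proof imports
two results from the theory of CPA Lyapunov functions. One is a Taylor estimate
for the interpolation error on a simplex \citep{GH12,GH14}, applied separately
to the drift, the input matrix, the output, and the barrier. The other is an
invariance theorem \citep[Thm.~2.6]{GH15}, reached through Dini derivatives and
two notions of barrier function. Later work \citep{SLB,SB} derives matrix
versions of the vertex conditions. It again estimates Taylor remainders, and it
either quotes invariance from \citep{LB} or assumes it.

This paper proves the criterion without either imported result. Instead of
estimating errors, it asks where a maximum can occur. The contributions, under
the regularity assumptions of Section~\ref{sc:problem}, are:
\begin{itemize}
\item Deriving the HJ inequality from the fact that a convex function on a
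simplex is largest at a vertex. The error terms needed are at most half of those
in \citep{LB}.
\item Deriving robust invariance from the fact that, along a solution, the
barrier is largest either at the start or in the inner set where it is allowed
to grow.
\item Stating the boundary condition, \eqref{eq:edge} below, that keeps
solutions from running off the triangulation. It is not written in \citep{LB},
whose conclusion can fail without it.
\end{itemize}

The individual tools are classical. Making a function convex by adding a
quadratic is the basis of the $\alpha$BB method in global optimization
\citep{AF}. Convexity yields vertex tests in robust control \citep{GAC} and for
control barrier functions \citep{MTA}. Lemma~\ref{lem:vertex} could also be
deduced from the sharp interpolation bounds of \citep{kilizhekov,waldron}, and
its Hessian estimate is that of \citep[Lem.~2.3]{GH12}. Lemma~\ref{lem:chain} is
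an elementary case of the nonsmooth calculus used in \citep{BGH}, and the final
integration is that of \citep{schaft,LB}. The criterion itself belongs to
\citep{LB}; what is offered here is the shorter route to it.

\section{Preliminaries}
\textbf{Notation.} Vector $p$-norms and the matrix norms they induce are written
$\|\cdot\|_p$. For a signal $u$, put
$\|u_\tau\|_{\Ls_2}^2=\int_0^\tau\|u(t)\|_2^2\,dt$. A set $\Omega$ has interior
$\Omega^\circ$ and boundary $\partial\Omega$, and $1_n=(1,\dots,1)\tp$. A
function has \emph{curvature bound} $B$ on a simplex if it is $\C^2$ there and
every second partial derivative of every component has magnitude at most $B$.

\begin{definition}[Small-signal stability, cf.\ {\citep[Def.~5.2]{khalil}}]
A system is small-signal finite-gain $\Ls_2$ stable in a set $S$, with gain at
most $\gamma_1$, if there are $\hat u>0$ and $\gamma_2\ge0$ with the following
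property. For all $\tau\geq 0$, $x(0)\in S$, and measurable $u$ with
$\|u(t)\|_\infty\le\hat u$ on $[0,\tau]$, the solution exists on $[0,\tau]$ and
its output obeys
$\|y_\tau\|_{\Ls_2}\le\gamma_1\|u_\tau\|_{\Ls_2}+\gamma_2$.
\end{definition}

\begin{definition}[Triangulation and CPA function {\citep{GH14}}]
A triangulation of $\Omega\subset\R^n$ is a finite family $\T=\{\sigma_i\}$ of
$n$-simplexes with union $\Omega$, any two of which are disjoint or meet in a
common face. The vertices of $\sigma_i$ are $x_{i,0},\dots,x_{i,n}$. A function
$U:\Omega\to\R$ is CPA on $\T$ if it is affine on each $\sigma_i$. Its gradient
there is $\nabla U_i$.
\end{definition}

Two lemmas are needed. The first passes from the vertices to the simplex.

\begin{lemma}\label{lem:vertex}
If a scalar function $\phi$ has curvature bound $B$ on a simplex
$\sigma\subset\R^n$ with vertices $x_0,\dots,x_n$, then
\[
\max_\sigma\phi\le\max_j\big(\phi(x_j)+Bd_j\big),
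\qquad d_j=\tfrac n2\|x_j-x_0\|_2^2 .
\]
\end{lemma}

\begin{pf}
For every $v\in\R^n$,
$v\tp\nabla^2\phi\,v\ge-B\|v\|_1^2\ge-nB\|v\|_2^2$. Hence
$\phi(x)+\frac n2B\|x-x_0\|_2^2$ is convex on $\sigma$. It dominates $\phi$ and
is largest at a vertex. \done
\end{pf}

The second differentiates a CPA function along a curve, which may cross or slide
along faces. The proof in \citep{LB} uses this step without comment.

\begin{lemma}\label{lem:chain}
Let $U$ be CPA on a triangulation of $\Omega$, and let $x:[0,\tau]\to\Omega$ be
Lipschitz. Then $U\circ x$ is Lipschitz and, for almost every $t$, its
derivative is $\nabla U_i\tp\dot x(t)$ for some $i$ with $x(t)\in\sigma_i$.
\end{lemma}

\begin{pf}
Fix $t$. The simplexes that miss $x(t)$ form a closed set. So, for each $s$ near
$t$, some $\sigma_i$ contains both $x(s)$ and $x(t)$, giving
\[
U(x(s))-U(x(t))=\nabla U_i\tp\big(x(s)-x(t)\big).
\]
The right side has magnitude at most $K|s-t|$ with $K$ independent of $t$, so
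$U\circ x$ is Lipschitz by the mean value inequality. At almost every $t$, both
$x$ and $U\circ x$ are differentiable. There, divide by $s-t$ and let $s\to t$
along a sequence on which $i$ is constant. \done
\end{pf}

\section{Problem Statement}\label{sc:problem}
The system under study is
\begin{equation}\label{eq:sys}
\dot x=f(x)+G(x)u,\qquad y=h(x),\qquad x\in\R^n,\ u\in\R^m .
\end{equation}
A storage function is given on a triangulation $\T=\{\sigma_i\}$ of a set
$\Omega$, and a barrier function on an unrelated triangulation
$\hat\T=\{\hat\sigma_i\}$ of a set $\hat\Omega$. Let $d_{i,j}$ and
$\hat d_{i,j}$ be the numbers $d_j$ of Lemma~\ref{lem:vertex} for $\sigma_i$ and
$\hat\sigma_i$. The task is to deduce a gain bound and an invariant set from
inequalities at the vertices.

The regularity assumptions are those used in \citep{LB}. The maps $f,G,h$ are
continuous, and $f,G$ are Lipschitz on $\hat\Omega$. On $\sigma_i$, the
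functions $f$, $\|h\|_2^2$, and $\bar g=\|GG\tp\|_\infty$ have curvature bounds
$\beta_i$, $\tilde\beta_i$, and $\bar\beta_i$, respectively. On $\hat\sigma_i$,
$f$ has curvature bound $\hat\beta_i$ and $\|G\|_\infty\le\hat g_i$.

Only the basic theory of differential equations is used
\citep[App.~C]{sontag}. For bounded measurable $u$, each
$x(0)\in\hat\Omega^\circ$ has a unique solution, which continues as long as it
has not reached $\partial\hat\Omega$. Solutions in $\hat\Omega$ are Lipschitz in
time. For solutions staying in $\hat\Omega^\circ$, the map $x(0)\mapsto x(t)$ is
a homeomorphism between open sets.

\section{Main Results}
The three theorems below correspond, in order, to Theorems 1--3 of \citep{LB}.
The first concerns the storage function.

\begin{thm}\label{thm:hj}
Let $\gamma>0$, and let $V$ be CPA on $\T$ with $\|\nabla V_i\|_1\le L_i$.
Suppose that $H_{i,j}\le0$ for all $i,j$, where
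\begin{align*}
H_{i,j}={}&\nabla V_i\tp f(x_{i,j})+\frac12\|h(x_{i,j})\|_2^2
+\frac{L_i^2}{2\gamma}\bar g(x_{i,j})\\
&+\Big(L_i\beta_i+\frac12\tilde\beta_i
+\frac{L_i^2}{2\gamma}\bar\beta_i\Big)d_{i,j}.
\end{align*}
Then, everywhere on each $\sigma_i$,
\begin{equation}\label{eq:hj}
\nabla V_i\tp f+\frac12\|h\|_2^2+\frac1{2\gamma}\|G\tp\nabla V_i\|_2^2\le0 .
\end{equation}
\end{thm}

\begin{pf}
The coefficient of $d_{i,j}$ in $H_{i,j}$ is a curvature bound for
\[
\phi=\nabla V_i\tp f+\frac12\|h\|_2^2+\frac{L_i^2}{2\gamma}\bar g ,
\]
so Lemma~\ref{lem:vertex} gives $\phi\le\max_jH_{i,j}\le0$ on $\sigma_i$. This
implies \eqref{eq:hj} because
$\nabla V_i\tp GG\tp\nabla V_i\le\|\nabla V_i\|_1\,\bar g\,\|\nabla V_i\|_\infty
\le L_i^2\bar g$. \done
\end{pf}

The second theorem keeps the state where \eqref{eq:hj} can be used.

\begin{thm}\label{thm:barrier}
Let $W$ be CPA on $\hat\T$ with $\|\nabla W_i\|_1\le\hat L_i$. Let $\A$ be the
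sublevel set $\{x\in\hat\Omega\mid W(x)\le r\}$, or a connected component of it.
Let $\A_1\subseteq\A$ be closed, and put
$\I_1=\{i\mid\hat\sigma_i\not\subseteq\A_1\}$. Suppose that $\hat u>0$ and
\[
D_{i,j}=\nabla W_i\tp f(\hat x_{i,j})
+\hat L_i\big(\hat\beta_i\hat d_{i,j}+\hat g_i\hat u\big)<0
\qquad\text{for all }i\in\I_1\text{ and all }j .
\]
Let $u$ be measurable with $\|u(t)\|_\infty\le\hat u$ on $[0,\tau]$.
\begin{enumerate}
\item[(a)] Every solution $x:[0,\tau]\to\hat\Omega$ that starts in $\A$ stays in
$\A$.
\item[(b)] Suppose also that
\begin{equation}\label{eq:edge}
W(z)=r\ \text{ and }\ z\notin\A_1
\qquad\text{for all }z\in\A\cap\partial\hat\Omega .
\end{equation}
Then the solution from any $x(0)\in\A^\circ$ exists on $[0,\tau]$ and stays in
$\A^\circ$.
\end{enumerate}
\end{thm}

\begin{pf}
For $i\in\I_1$, Lemma~\ref{lem:vertex} with $\phi=\nabla W_i\tp f$ and
$B=\hat L_i\hat\beta_i$ gives, on $\hat\sigma_i$,
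\[
\nabla W_i\tp(f+Gu)\le\nabla W_i\tp f+\hat L_i\hat g_i\hat u
\le\max_jD_{i,j}<0 .
\]
By Lemma~\ref{lem:chain}, $W\circ x$ therefore decreases strictly on any time
interval spent outside $\A_1$. Since $\A_1$ is closed,
\begin{equation}\label{eq:max}
\text{if $s$ maximizes $W\circ x$, then $s=0$ or $x(s)\in\A_1$.}
\end{equation}
In both cases $W(x(s))\le r$, which proves (a) since $x$ is continuous.

For (b), a solution from $\A^\circ$ cannot reach $\partial\hat\Omega$: by (a)
and \eqref{eq:edge}, its arrival time would be a maximizer violating
\eqref{eq:max}. Thus it exists on $[0,\tau]$. The open map $x(0)\mapsto x(t)$
sends $\A^\circ$ into $\A$, hence into $\A^\circ$. \done
\end{pf}

Note that \eqref{eq:edge} is vacuous when $\A\subset\hat\Omega^\circ$. It also
lets the level set touch $\partial\hat\Omega$, as happens when $\A$ is taken as
large as possible. It only forbids the edge of the domain from cutting into the
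sublevel set or meeting $\A_1$.

Combining the two theorems gives the criterion.

\begin{thm}\label{thm:total}
Assume the hypotheses of Theorems~\ref{thm:hj} and \ref{thm:barrier}(a), with
$V\ge0$ at the vertices and $\A\subseteq\Omega$. Then every solution
$x:[0,\tau]\to\hat\Omega$ with $x(0)\in\A$ and $\|u(t)\|_\infty\le\hat u$
satisfies
\begin{equation}\label{eq:gain}
\|y_\tau\|_{\Ls_2}\le\sqrt\gamma\,\|u_\tau\|_{\Ls_2}+\sqrt{2V(x(0))}.
\end{equation}
If \eqref{eq:edge} holds, then $\A^\circ$ is positively invariant for these
inputs, and \eqref{eq:sys} is small-signal finite-gain $\Ls_2$ stable in
$\A^\circ$ with gain at most $\sqrt\gamma$.
\end{thm}

\begin{pf}
The solution stays in $\A\subseteq\Omega$ by Theorem~\ref{thm:barrier}(a).
Lemma~\ref{lem:chain}, Young's inequality, and \eqref{eq:hj} give, for almost
every $t$ and some $\sigma_i\ni x(t)$,
\[
\frac{d}{dt}V(x(t))
\le\nabla V_i\tp f+\frac1{2\gamma}\|G\tp\nabla V_i\|_2^2+\frac\gamma2\|u\|_2^2
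\le\frac\gamma2\|u\|_2^2-\frac12\|y\|_2^2 .
\]
Integrating and using $V(x(\tau))\ge0$ gives
$\|y_\tau\|_{\Ls_2}^2\le\gamma\|u_\tau\|_{\Ls_2}^2+2V(x(0))$, and hence
\eqref{eq:gain}. The last claim follows from Theorem~\ref{thm:barrier}(b), with
$\gamma_2=\sqrt{2\max_\Omega V}$. \done
\end{pf}

Note that the hypotheses of \citep[Thm.~3]{LB} imply those used for
\eqref{eq:gain}. That paper takes $L_i=1_n\tp l_i$ and
$\hat L_i=1_n\tp\hat l_i$, and its index set $\I_1$, which it does not define,
is read here as the simplexes outside $\A_1$. It replaces $d_{i,j}$, and
likewise $\hat d_{i,j}$, by
\[
c_{i,j}=\frac n2\|x_{i,j}-x_{i,0}\|_2
\Big(\max_k\|x_{i,k}-x_{i,0}\|_2+\|x_{i,j}-x_{i,0}\|_2\Big)\ge2d_{i,j},
\]
which can only increase $H_{i,j}$ and $D_{i,j}$. It then requires
$D_{i,j}\le-b_2<0$ for $i\in\I_1$, and $H_{i,j}\le-b_1<0$ at nonzero vertices.
At the origin, its assumptions $f(0)=0$, $h(0)=0$, $\bar g(0)=0$ and its
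convention $x_{i,0}=0$ give $H_{i,0}=0$. Thus Theorem~\ref{thm:total} gives the
same gain, input bound, bias, and invariant set. The only condition added is
\eqref{eq:edge}, and only for the last claim of the theorem.

\section{Examples and Remarks}
This section examines the hypotheses. The proofs above do not depend on it.

\subsection{The Boundary Condition}
Neither half of \eqref{eq:edge} can be dropped. Take $f(x)=|x|$, $G=0$, and
$h(x)=x$ on $\Omega=\hat\Omega=[-2,2]$, with vertices at the integers. Here
$\tilde\beta_i=2$, the other curvature bounds vanish, and $c_{i,j}\le1$. For
$V=4-2x$, the storage expression of \citep{LB} is at most
$-2|x|+\frac12x^2+1\le-\frac12$ at each nonzero vertex $x$. Consider two
barriers:
\begin{itemize}
\item $W=3-x$, $r=5$, and $\A_1=[-1,1]$, for which $W(2)<r$;
\item $W=1+|x|$, $r=3$, and $\A_1=[-1,2]$, for which $2\in\A_1$.
\end{itemize}
Both give $\A=[-2,2]$ and $D_{i,j}\le-1$ for $i\in\I_1$. So both meet the
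written hypotheses of \citep[Thm.~3]{LB}, and each violates just one half of
\eqref{eq:edge}. Yet the zero-input solution $x(t)=e^t$ starts in $\A^\circ$,
leaves $\A$, and has infinite output energy.

\subsection{The Error Term}
Take $\dot x=-x+xu$ and $y=x$ on $[-1,1]$, with vertices $0,\pm1$, $x_{i,0}=0$,
and $V=k|x|$. With $L_i=k$ and error term $d$, the storage condition at $\pm1$
is
\[
-k+\big(\tfrac12+d\big)\big(1+k^2/\gamma\big)\le0 .
\]
Some $k>0$ satisfies it exactly when $\sqrt\gamma\ge1+2d$. The value
$d_{i,1}=\frac12$ certifies the gain bound $2$, whereas $c_{i,1}=1$ cannot go
below $3$. The barrier $W=1+|x|$, with vertices $0,\pm\frac12,\pm1$,
$\A_1=[-\frac12,\frac12]$, and $r=2$, satisfies Theorem~\ref{thm:barrier}(b) for
any $0<\hat u<\frac12$.

The factor $n/2$ in Lemma~\ref{lem:vertex} is optimal. Let $x_0=0$, place the
other vertices near $1_n$, and take
$\phi(x)=\varepsilon\,1_n\tp x-\frac12(1_n\tp x)^2$ with $\varepsilon>0$ small
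and $B=1$. Then $\phi$ is positive at nonzero points of the simplex near $x_0$,
while $\phi(x_0)=0$ and $\phi(x_j)$ is close to $-n^2/2$ for $j\ge1$. So an
error term that vanishes at $x_0$ cannot tend to less than $n^2/2$ as the other
vertices tend to $1_n$, and this is the limit of $d_j$.

The same function settles the choice of norm in $c_{i,j}$, which is Euclidean in
\citep{GH14} and unspecified in \citep{LB}. If a $p$-norm with $2n^{2/p}\ge n$
is used, then $c_{i,j}\ge d_{i,j}$ still holds and the theorems above apply. For
any other $p$, the error term tends to $n^{1+2/p}<n^2/2$, so the interpolation
estimate used in \citep{LB} is itself false.

\subsection{Corners of $\bar g$}
The definition of $\bar\beta_i$ in \citep{LB} presumes that $\bar g$ is twice
differentiable, although it can have corners when $G$ is smooth.
Theorem~\ref{thm:hj} remains true if $G$ is $\C^2$ on $\sigma_i$ and
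$\bar\beta_i$ bounds the second partial derivatives of $\bar g$ only on the open
sets where $\bar g$ is $\C^2$.

Indeed, $\bar g$ is the maximum of finitely many $\C^2$ functions $g_k$, the
signed row sums of $GG\tp$. The closed sets $\{\bar g=g_k\}$ cover $\sigma_i$
and have nowhere dense boundaries, so the closures of their interiors also cover
$\sigma_i$. Hence, at each $z\in\sigma_i$, some $g_k\le\bar g$ equals $\bar g$
and has second partial derivatives bounded by $\bar\beta_i$. With $\phi$ and its
bound $B$ as in the proof of Theorem~\ref{thm:hj}, and $\varepsilon>0$, the
function $\phi+(\frac n2B+\varepsilon)\|x-x_{i,0}\|_2^2$ is therefore touched
from below at $z$ by a $\C^2$ function whose Hessian at $z$ is positive
definite. It cannot be largest at the midpoint of a segment in $\sigma_i$, so it
is largest at a vertex. Letting $\varepsilon\to0$ gives
$\phi\le\max_jH_{i,j}$, as before.

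\section{Conclusion}
This paper proved the small-signal $\Ls_2$ criterion of \citep{LB} by locating
two maxima: that of a convex function on a simplex, and that of the barrier
along a solution. The argument needs no interpolation estimate, Dini derivative,
or invariance theorem. It also permits error terms half as large, and it makes
explicit the boundary condition under which solutions remain in the triangulated
region.

\begin{thebibliography}{99}

\bibitem{zames}
G.~Zames, On the input-output stability of time-varying nonlinear feedback
systems, Part I, IEEE Trans. Automat. Control 11~(2) (1966) 228--238.

\bibitem{willems}
J.~C. Willems, Dissipative dynamical systems, Part I: General theory, Arch.
Rational Mech. Anal. 45 (1972) 321--351.

\bibitem{schaft}
A.~J. van der Schaft, $\Ls_2$-gain analysis of nonlinear systems and nonlinear
state feedback $\mathcal{H}_\infty$ control, IEEE Trans. Automat. Control 37~(6)
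(1992) 770--784.

\bibitem{summers}
E.~Summers, A.~Chakraborty, W.~Tan, U.~Topcu, P.~Seiler, G.~Balas, A.~Packard,
Quantitative local $\Ls_2$-gain and reachability analysis for nonlinear systems,
Int. J. Robust Nonlinear Control 23~(10) (2013) 1115--1135.

\bibitem{LB}
R.~Lavaei, L.~J. Bridgeman, Iterative, small-signal $\Ls_2$ stability analysis
of nonlinear constrained systems, arXiv:2309.00517 (2023).

\bibitem{GH12}
P.~Giesl, S.~Hafstein, Construction of Lyapunov functions for nonlinear planar
systems by linear programming, J. Math. Anal. Appl. 388~(1) (2012) 463--479.

\bibitem{GH14}
P.~Giesl, S.~Hafstein, Revised CPA method to compute Lyapunov functions for
nonlinear systems, J. Math. Anal. Appl. 410~(1) (2014) 292--306.

\bibitem{GH15}
P.~Giesl, S.~Hafstein, Computation and verification of Lyapunov functions, SIAM
J. Appl. Dyn. Syst. 14~(4) (2015) 1663--1698.

\bibitem{SLB}
A.~K. Strong, R.~Lavaei, L.~J. Bridgeman, Improved small-signal $\Ls_2$-gain
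analysis for nonlinear systems, arXiv:2309.08034 (2023).

\bibitem{SB}
A.~K. Strong, L.~J. Bridgeman, Local dissipativity analysis of nonlinear
systems, arXiv:2511.20838 (2025).

\bibitem{AF}
C.~S. Adjiman, C.~A. Floudas, Rigorous convex underestimators for general
twice-differentiable problems, J. Global Optim. 9 (1996) 23--40.

\bibitem{GAC}
P.~Gahinet, P.~Apkarian, M.~Chilali, Affine parameter-dependent Lyapunov
functions and real parametric uncertainty, IEEE Trans. Automat. Control 41~(3)
(1996) 436--442.

\bibitem{MTA}
S.~S. Mousavi, X.~Tan, A.~D. Ames, From vertices to convex hulls: Certifying
set-wise compatibility for CBF constraints, arXiv:2601.12885 (2026).

\bibitem{kilizhekov}
Yu.~A. Kilizhekov, Approximation error for linear polynomial interpolation on
$n$-simplices, Math. Notes 60~(4) (1996) 378--382.

\bibitem{waldron}
S.~Waldron, The error in linear interpolation at the vertices of a simplex, SIAM
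J. Numer. Anal. 35~(3) (1998) 1191--1200.

\bibitem{BGH}
R.~Baier, L.~Gr\"une, S.~F. Hafstein, Linear programming based Lyapunov function
computation for differential inclusions, Discrete Contin. Dyn. Syst. Ser. B
17~(1) (2012) 33--56.

\bibitem{khalil}
H.~K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

\bibitem{sontag}
E.~D. Sontag, Mathematical Control Theory, 2nd ed., Springer, 1998.

\end{thebibliography}
\end{document}
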